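\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,array,url}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\GO}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}[1]{\mathbf{U_{#1}}}
\newcommand{\IPL}{\texttt{IPL}}
\newcommand{\IPR}{\texttt{IPR}}
\newcommand{\Cst}{\texttt{Cst}}
\newcommand{\DifL}{\texttt{DifL}}
\newcommand{\DifR}{\texttt{DifR}}
\newcommand{\tram}{\tau_{\mathrm{ram}}}
\newcommand{\tseq}{\tau_{\mathrm{seq}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Fewer temporaries for Strassen-Winograd's algorithm, and a smaller exponent for in-place rectangular products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give new schedules for Strassen-Winograd's product of $n\times n$ matrices, $n$ a power of two, that add no arithmetic operation to the algorithm. With read-only inputs they need $\frac13n^2$ extra cells instead of $\frac23n^2$. If one input may be overwritten they need none. With read-only inputs, $\frac1{32}n^2$ extra cells are necessary in any order of the scalar operations, provided that no multiplication is repeated and that the seven top-level products do not mix their partial sums.

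We then consider the in-place product of read-only $n\times k$ and $k\times n$ matrices, where $k$ exceeds a large enough power of $n$. Cutting into squares costs $kn^{\omega-1+o(1)}$ operations. We lower this exponent whenever $\omega>2$: in characteristic zero we get $\GO{kn^{1.188}}$, where squares currently give $kn^{1.25+o(1)}$. For straight-line programs that scan their inputs on a tape, we prove a lower bound that excludes nearly linear time unless $\omega=2$. In characteristic zero it is tight up to $0.006$ in the exponent.
\end{abstract}

\section{Introduction}
Fast matrix multiplication~\cite{Strassen,Winograd} pays for its speed with temporary memory. The usual schedule of Strassen-Winograd's algorithm dates from 1994~\cite{Douglas}. It takes two temporary blocks per recursive level, or $\frac23n^2$ cells in total. Boyer, Dumas, Pernet and Zhou~\cite{BDPW} reduced this to one block when one input is overwritten, and to none when both are. They also gave an in-place algorithm for read-only $n\times k$ and $k\times n$ matrices with $k\geq n$, which cuts the inputs into squares.

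Later savings come at some other price. Huang et al.~\cite{Huang} avoid temporaries for one or two levels by repeating additions. Dumas and Grenet~\cite{DG} work in place with any bilinear algorithm, but they modify and restore both inputs and use more additions. Catalytic algorithms~\cite{MSW} borrow a large memory and restore it. To our knowledge, the placements of~\cite{Douglas,BDPW} are still the best ones that add no operation (see the survey~\cite{DP}), and cutting into squares is still the fastest in-place method for long read-only inputs.

This paper asks how far these two results can be improved. For the first, we remove one temporary block from both schedules and show that, under the hypotheses of section~\ref{sec:lower}, the remaining one cannot be removed. For the second, we show that cutting into squares does not give the best exponent unless $\omega=2$, and we nearly determine the best exponent under sequential access.

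We count field operations and field elements in memory; indices are not counted. We do not discuss numerical stability or the changes of basis of~\cite{KS}, and we report no timings. The schedules are explicit, whereas the rectangular algorithms are of asymptotic interest only.

Section~\ref{sec:algo} fixes the notation. Sections~\ref{sec:ov} and~\ref{sec:cst} give the new schedules, and section~\ref{sec:lower} the lower bound on their memory. Section~\ref{sec:rect}, which can be read independently, treats the rectangular case. Table~\ref{tab:resume} compares the old and new bounds.

\section{Strassen-Winograd algorithm and existing placements}\label{sec:algo}
Until section~\ref{sec:rect}, all matrices are $n\times n$ over a field $\F$, with $n=2^d$, and are split into four blocks. The algorithm forms
\[
\begin{array}{llll}
S_1=A_{21}+A_{22}, & S_2=S_1-A_{11}, & S_3=A_{11}-A_{21}, & S_4=A_{12}-S_2,\\
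T_1=B_{12}-B_{11}, & T_2=B_{22}-T_1, & T_3=B_{22}-B_{12}, & T_4=T_2-B_{21},
\end{array}
\]
then the seven recursive products
\[
\begin{array}{llll}
P_1=A_{11}B_{11}, & P_2=A_{12}B_{21}, & P_3=S_4B_{22}, & P_4=A_{22}T_4,\\
P_5=S_1T_1, & P_6=S_2T_2, & P_7=S_3T_3,
\end{array}
\]
and finally the result
\begin{equation}\label{eq:C}
\begin{array}{ll}
C_{11}=U_1=P_1+P_2, & C_{12}=U_5=P_1+P_3+P_5+P_6,\\
C_{21}=U_6=P_1-P_4+P_6+P_7, & C_{22}=U_7=P_1+P_5+P_6+P_7.
\end{array}
\end{equation}
The last step takes seven additions, through $U_2=P_1+P_6$, $U_3=U_2+P_7$ and $U_4=U_2+P_5$. The number of operations satisfies $W(n)=7W(n/2)+15(n/2)^2$ and $W(1)=1$, so that
\[W(n)=6n^{\log_27}-5n^2.\]

A \emph{temporary} is a block of size $n/2\times n/2$. One temporary at every recursive level amounts to $\frac13(n^2-1)$ cells. With $W(n)$ operations, the known schedules use two temporaries for constant inputs~\cite{Douglas} and one for a single overwritten input~\cite[tables 4 and 5]{BDPW}. The latter were found with a pebble game in the manner of~\cite{HL}.

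\section{Overwriting one input matrix}\label{sec:ov}
The exhaustive search of~\cite[section 5.1]{BDPW} concluded that one cannot overwrite only one input and use no temporary. That search was run on one dependency graph. However, a recursive call may also compute $C^T=B^TA^T$. Such a \emph{transposed call} only changes the indexing and costs nothing, but its graph is different.

Table~\ref{tab:ipl} defines a schedule \IPL{} that overwrites its left operand and preserves its right one. We write \IPR{} for the transposed call to \IPL, which overwrites its right operand and preserves its left one. Lines 4, 6 and 10 use \IPR{} to work in the space of a block $T_i$ that is no longer needed. No temporary appears.

\begin{table}[htb]
\small\centering
\begin{tabular}{|rll|rll|}
\hline
\# & operation & loc. & \# & operation & loc.\\
\hline
1 & $T_1=B_{12}-B_{11}$ & $C_{11}$ & 12 & $P_2=\IPL(A_{12},B_{21})$ & $C_{12}$\\
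2 & $T_2=B_{22}-T_1$ & $C_{12}$ & 13 & $U_2=P_1+P_6$ & $A_{11}$\\
3 & $T_4=T_2-B_{21}$ & $C_{22}$ & 14 & $\U1=P_1+P_2$ & $C_{11}$\\
4 & $P_4=\IPR(A_{22},T_4)$ & $C_{21}$ & 15 & $T_3=B_{22}-B_{12}$ & $C_{12}$\\
5 & $S_1=A_{21}+A_{22}$ & $A_{22}$ & 16 & $P_7=\IPL(S_3,T_3)$ & $A_{12}$\\
6 & $P_5=\IPR(S_1,T_1)$ & $C_{22}$ & 17 & $P_3=\IPL(S_4,B_{22})$ & $C_{12}$\\
7 & $S_3=A_{11}-A_{21}$ & $A_{21}$ & 18 & $U_3=U_2+P_7$ & $A_{12}$\\
8 & $S_2=S_1-A_{11}$ & $A_{22}$ & 19 & $U_4=U_2+P_5$ & $A_{11}$\\
9 & $P_1=\IPL(A_{11},B_{11})$ & $C_{11}$ & 20 & $\U5=U_4+P_3$ & $C_{12}$\\
10 & $P_6=\IPR(S_2,T_2)$ & $A_{11}$ & 21 & $\U6=U_3-P_4$ & $C_{21}$\\
11 & $S_4=A_{12}-S_2$ & $A_{22}$ & 22 & $\U7=U_3+P_5$ & $C_{22}$\\
\hline
\end{tabular}
\caption{\IPL: $C\leftarrow A\times B$, overwriting $A$ only, with no temporary}
\label{tab:ipl}
\end{table}

\section{Schedules with one temporary}\label{sec:cst}
\subsection{Standard product}
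Suppose now that $A$ and $B$ are both read-only. The schedule \Cst{} of table~\ref{tab:cst} works in five blocks: those of $C$ and one temporary $X$. It relies on three changes.

First, $P_3$ and $P_4$ each have a disposable operand, so section~\ref{sec:ov} applies to them. Second, we use other final additions. With $V_1=P_5+P_6$ and $V_2=P_5+P_4$ we have
\[U_4=V_1+P_1,\qquad U_7=U_4+P_7,\qquad U_6=U_7-V_2.\]
There are still seven final additions, but $P_4$, $P_5$ and $P_6$ now fit in two blocks.

Third, three blocks are in use when we reach $P_7$, which leaves no room for all of $S_3$, $T_3$ and $P_7$. We therefore pass $T_3=B_{22}-B_{12}$ to the recursive call without evaluating it.

\begin{table}[htb]
\small\centering
\begin{tabular}{|rll|rll|}
\hline
\# & operation & loc. & \# & operation & loc.\\
\hline
1 & $S_1=A_{21}+A_{22}$ & $C_{11}$ & 12 & $P_3=\IPL(S_4,B_{22})$ & $C_{12}$\\
2 & $T_1=B_{12}-B_{11}$ & $C_{12}$ & 13 & $S_3=A_{11}-A_{21}$ & $C_{11}$\\
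3 & $P_5=\Cst(S_1,T_1)$ & $C_{21}$ & 14 & $P_7=\DifR(S_3,B_{22}-B_{12})$ & $C_{22}$\\
4 & $S_2=S_1-A_{11}$ & $C_{11}$ & 15 & $P_1=\Cst(A_{11},B_{11})$ & $C_{11}$\\
5 & $T_2=B_{22}-T_1$ & $C_{12}$ & 16 & $U_4=V_1+P_1$ & $X$\\
6 & $P_6=\Cst(S_2,T_2)$ & $X$ & 17 & $\U5=U_4+P_3$ & $C_{12}$\\
7 & $T_4=T_2-B_{21}$ & $C_{12}$ & 18 & $\U7=U_4+P_7$ & $C_{22}$\\
8 & $P_4=\IPR(A_{22},T_4)$ & $C_{22}$ & 19 & $\U6=U_7-V_2$ & $C_{21}$\\
9 & $V_1=P_5+P_6$ & $X$ & 20 & $P_2=\Cst(A_{12},B_{21})$ & $X$\\
10 & $V_2=P_5+P_4$ & $C_{21}$ & 21 & $\U1=P_1+P_2$ & $C_{11}$\\
11 & $S_4=A_{12}-S_2$ & $C_{11}$ & & &\\
\hline
\end{tabular}
\caption{\Cst: $C\leftarrow A\times B$, constant inputs, with one temporary}
\label{tab:cst}
\end{table}

\subsection{Product by a difference}
The schedule \DifR{} of table~\ref{tab:dif} computes $C\leftarrow A\times(B'-B'')$. It overwrites $A$ and preserves $B'$ and $B''$. Its transposed call \DifL{} computes $C\leftarrow(A'-A'')\times B$ and overwrites only $B$.

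Merging an addition into a call is also done in~\cite{Huang}, where sums are recomputed. Here each block of $B=B'-B''$ is formed exactly once, and the four blocks are never stored together. The schedule in turn leaves $S_3$ and $S_4$ unevaluated, on lines 7 and 12. Both are differences of two stored blocks, so no further kind of call is needed.

\begin{table}[htb]
\small\centering
\begin{tabular}{|rll|rll|}
\hline
\# & operation & loc. & \# & operation & loc.\\
\hline
1 & $B_{11}=B'_{11}-B''_{11}$ & $C_{21}$ & 13 & $P_6=\IPL(S_2,T_2)$ & $C_{12}$\\
2 & $P_1=\Cst(A_{11},B_{11})$ & $C_{11}$ & 14 & $U_2=P_1+P_6$ & $C_{12}$\\
3 & $B_{12}=B'_{12}-B''_{12}$ & $C_{22}$ & 15 & $U_3=U_2+P_7$ & $X$\\
4 & $T_1=B_{12}-B_{11}$ & $C_{21}$ & 16 & $U_4=U_2+P_5$ & $C_{12}$\\
5 & $B_{22}=B'_{22}-B''_{22}$ & $C_{12}$ & 17 & $\U7=U_3+P_5$ & $C_{22}$\\
6 & $T_3=B_{22}-B_{12}$ & $C_{22}$ & 18 & $\U5=U_4+P_3$ & $C_{12}$\\
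7 & $P_7=\DifL(A_{11}-A_{21},T_3)$ & $X$ & 19 & $B_{21}=B'_{21}-B''_{21}$ & $A_{11}$\\
8 & $S_1=A_{21}+A_{22}$ & $A_{21}$ & 20 & $T_4=T_2-B_{21}$ & $C_{21}$\\
9 & $S_2=S_1-A_{11}$ & $A_{11}$ & 21 & $P_4=\IPL(A_{22},T_4)$ & $A_{21}$\\
10 & $P_5=\IPL(S_1,T_1)$ & $C_{22}$ & 22 & $\U6=U_3-P_4$ & $C_{21}$\\
11 & $T_2=B_{22}-T_1$ & $C_{21}$ & 23 & $P_2=\IPL(A_{12},B_{21})$ & $A_{21}$\\
12 & $P_3=\DifL(A_{12}-S_2,B_{22})$ & $A_{21}$ & 24 & $\U1=P_1+P_2$ & $C_{11}$\\
\hline
\end{tabular}
\caption{\DifR: $C\leftarrow A\times(B'-B'')$, overwriting $A$, with one temporary}
\label{tab:dif}
\end{table}

\subsection{Product with accumulation}
These subroutines also improve $C\leftarrow A\times B+C$ when $A$ may be overwritten. Table~\ref{tab:acc} uses the identities $S_3=A_{22}-S_2$ and $T_3=T_2-B_{11}$, and needs no pre-addition on $C$. The block $B_{12}$ is read only on line 2. If $B$ may be overwritten too, we therefore take $Y=B_{12}$. Otherwise $Y$ is a second temporary, at the top level only.

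\begin{table}[htb]
\small\centering
\begin{tabular}{|rll|rll|}
\hline
\# & operation & loc. & \# & operation & loc.\\
\hline
1 & $S_1=A_{21}+A_{22}$ & $A_{21}$ & 14 & $P_4=\IPR(A_{22},T_4)$ & $X$\\
2 & $T_1=B_{12}-B_{11}$ & $Y$ & 15 & $C_{21}-P_4$ & $C_{21}$\\
3 & $P_5=\Cst(S_1,T_1)$ & $X$ & 16 & $P_1=\IPL(A_{11},B_{11})$ & $X$\\
4 & $C_{12}+P_5$ & $C_{12}$ & 17 & $C_{11}+P_1$ & $C_{11}$\\
5 & $C_{22}+P_5$ & $C_{22}$ & 18 & $S_3=A_{22}-S_2$ & $A_{22}$\\
6 & $P_2=\Cst(A_{12},B_{21})$ & $X$ & 19 & $P_6=\IPL(S_2,T_2)$ & $A_{11}$\\
7 & $C_{11}+P_2$ & $C_{11}$ & 20 & $U_2=P_1+P_6$ & $X$\\
8 & $S_2=S_1-A_{11}$ & $A_{21}$ & 21 & $C_{12}+U_2$ & $C_{12}$\\
9 & $T_2=B_{22}-T_1$ & $Y$ & 22 & $T_3=T_2-B_{11}$ & $Y$\\
10 & $S_4=A_{12}-S_2$ & $A_{12}$ & 23 & $P_7=\IPL(S_3,T_3)$ & $A_{11}$\\
11 & $P_3=\IPL(S_4,B_{22})$ & $X$ & 24 & $U_3=U_2+P_7$ & $X$\\
12 & $C_{12}+P_3$ & $C_{12}$ & 25 & $C_{21}+U_3$ & $C_{21}$\\
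13 & $T_4=T_2-B_{21}$ & $A_{12}$ & 26 & $C_{22}+U_3$ & $C_{22}$\\
\hline
\end{tabular}
\caption{$C\leftarrow A\times B+C$, overwriting $A$}
\label{tab:acc}
\end{table}

\begin{thm}\label{thm:sched}
Let $n\geq2$ be a power of two.
\begin{enumerate}
\item The product $C\leftarrow A\times B$ can be computed in exactly $W(n)$ operations, with no extra cell if one input may be overwritten, and with $\frac13(n^2-1)$ extra cells if both are read-only.
\item The accumulation $C\leftarrow A\times B+C$ can be computed in exactly $W(n)+n^2$ operations, with fewer than $\frac13n^2$ extra cells if both inputs may be overwritten, and fewer than $\frac7{12}n^2$ if only one may be.
\end{enumerate}
\end{thm}
\begin{proof}
We treat \IPL, \Cst{} and \DifR{} by simultaneous induction. For $n=1$ the first two are one multiplication, and the third is $c\leftarrow b'-b''$ followed by $c\leftarrow ac$.

For $n\geq2$, one checks three facts line by line in each table. The previous content of the destination is never read later. The operand destroyed by a call is never read later. The destination of a call differs from its operands. The results are therefore those of~\eqref{eq:C}.

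Suppose that at size $n/2$ a plain product costs $W(n/2)$ and a product by a difference costs $W(n/2)+(n/2)^2$. The tables contain:
\[
\begin{array}{l|ccc}
 & \text{plain products} & \text{products by a difference} & \text{additions}\\ \hline
\IPL & 7 & 0 & 15\\
\Cst & 6 & 1 & 14\\
\DifR & 5 & 2 & 17\\
\text{table~\ref{tab:acc}} & 7 & 0 & 19
\end{array}
\]
The first two rows give $W(n)$ and the last two give $W(n)+n^2$.

The schedule \IPL{} calls only itself and its transpose, so it allocates nothing. For \Cst{} and \DifR{} the extra memory satisfies $E(n)=n^2/4+E(n/2)$ and $E(1)=0$, whence $E(n)=\frac13(n^2-1)$. Table~\ref{tab:acc} needs $n^2/4+E(n/2)$ cells, plus $n^2/4$ if $Y$ is a temporary.
\end{proof}

\section{A lower bound for constant inputs}\label{sec:lower}
Table~\ref{tab:dif} shows that a search on the blocks of one level can miss good schedules. A lower bound should therefore let the operations of all levels be interleaved.

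Unroll the recursion down to the scalars, each call being transposed or not. This gives $7^d$ scalar products. They are linearly independent bilinear forms, by induction from the independence of Winograd's seven products. A \emph{scalar schedule} computes each of them exactly once, in any order, and otherwise forms linear combinations, as many as it likes. It is \emph{separated} if every value that it stores is one of the following:
\begin{enumerate}
\item a linear form in the inputs;
\item a combination of scalar products belonging to a single top-level call $P_r$;
\item a combination of entries of $P_1,\dots,P_7$ that have already been computed.
\end{enumerate}
Both \Cst{} and the schedule of~\cite{Douglas} are separated, and remain so if their scalar operations are reordered or their additions repeated. The condition excludes accumulating the partial sums of one call into those of another.

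Let $w_r\in\F^4$ list the coefficients of $P_r$ in~\eqref{eq:C}. These vectors span $\F^4$ and satisfy
\[w_6=w_1-w_2=w_3+w_7=w_5-w_4.\]
Call $\{1,2\}$, $\{3,7\}$, $\{4,5\}$ and $\{6\}$ the four \emph{classes}. If we delete three indices from three different classes, these relations recover the deleted vectors. The four remaining indices thus form a \emph{basis}.

\begin{lem}\label{lem:square}
Mark any set of scalar products as pending. Let $\varphi n^2$ be the number of entries of $C$ that involve a pending product. Let $\delta n^2$ be the dimension of the space of combinations of entries of $C$ that involve only pending products. Then $\delta\leq\varphi^2$.
\end{lem}
\begin{proof}
For $n=1$ we have $\delta=\varphi\in\{0,1\}$. For $n\geq2$, define $\varphi_r$ and $\delta_r$ in the same way for $P_r$. A combination of entries of $C$ is determined by its components in the four calls of a basis $\beta$. By induction,
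\[4\delta\leq\sum_{r\in\beta}\delta_r\leq\sum_{r\in\beta}\varphi_r^2.\]
Put
\[
x=\max\{\varphi_1,\varphi_6,\min(\varphi_3,\varphi_7),\min(\varphi_4,\varphi_5)\},\qquad
y=\min\{x,\max(\varphi_1,\varphi_2)\}.
\]
By~\eqref{eq:C}, pending products occur in a fraction at least $x$ of each of $C_{12}$, $C_{21}$, $C_{22}$, and in a fraction at least $y$ of $C_{11}$. So $4\varphi\geq3x+y$.

Take for $\beta$ the index 1 together with an index of least $\varphi_r$ in each of $\{2,6\}$, $\{3,7\}$ and $\{4,5\}$. This gives $4\delta\leq2y^2+2x^2$. Since $y\leq x$,
\[16\delta\leq8x^2+8y^2\leq(3x+y)^2\leq16\varphi^2.\qedhere\]
\end{proof}

\begin{thm}\label{thm:lower}
For $n\geq4$, every separated scalar schedule with read-only inputs uses at least $n^2/32$ cells besides those of $C$.
\end{thm}
\begin{proof}
Let $N=n^2/4$, and let $f_rN$ be the number of entries of $P_r$ not yet computed. The maximum of the $f_r$ decreases from 1 to 0 in steps of $1/N$. Stop at a moment when it equals $1/4$. Call pending the scalar products not yet computed, and define $\delta_r$ as above. An entry that involves a pending product has not been computed, so lemma~\ref{lem:square} gives $\delta_r\leq f_r^2$.

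Let $M$ be the span of the stored values of the second and third kinds. Let $M_r\subseteq M$ be the span of those of the second kind that belong to $P_r$. Let $Z$ be obtained from the span of the entries of $C$ by setting the pending products to zero. No product is computed twice, hence $Z\subseteq M$.

The projection of $Z$ on the products of $P_r$ has dimension $(1-\delta_r)N$. By separation, it lies in the sum of $M_r$ and the span of the $(1-f_r)N$ computed entries of $P_r$. Therefore
\[\dim M_r\geq(f_r-\delta_r)N.\]
Now project $M$ on the products of the four calls of a basis $\beta$. The image of $Z$ is the direct sum of its four separate projections, because the $w_r$, $r\in\beta$, are independent. The kernel contains the direct sum of the $M_r$, $r\notin\beta$. Thus
\[
\frac{\dim M}{N}\geq\sum_{r\in\beta}(1-\delta_r)+\sum_{r\notin\beta}(f_r-\delta_r)
\geq4+\sum_{r\notin\beta}f_r-\sum_{r=1}^7f_r^2.
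\]
Let $\frac14=g_1\geq g_2\geq g_3\geq g_4$ be the maxima of $f_r$ over the four classes. Choose $\beta$ by deleting indices that attain $g_1$, $g_2$ and $g_3$ in their classes. Then
\[
\frac{\dim M}{N}\geq4+(g_1-2g_1^2)+(g_2-2g_2^2)+(g_3-4g_3^2)\geq4+\frac18.
\]
At least $\dim M\geq n^2+n^2/32$ cells are in use.
\end{proof}

\section{The rectangular case in place}\label{sec:rect}
From now on $A$ is $n\times k$, $B$ is $k\times n$, and both are read-only. A \emph{program} is any straight-line program over $\F$ that computes $AB$ with $+,-,\times,\div$. Each instruction reads cells, input entries or constants, and writes one cell. The program is \emph{in place} if it has $n^2+\GO1$ cells, those of $C$ included.

We consider two kinds of access to the inputs. With \emph{random access}, the cost is the number of instructions. With \emph{sequential access}, position $j$ of a tape holds column $j$ of $A$ and row $j$ of $B$. A single head gives access to one position, and each move to a neighbouring position adds $n$ to the cost. The number of passes is not restricted.

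Let $\tram$ and $\tseq$ be the infima of the $\tau>0$ for which there are a constant $c$ and in-place programs of cost $\GO{kn^{1+\tau}}$ for all $k\geq n^c$, with random and sequential access respectively. Algorithm 2 of~\cite{BDPW}, run with the best square algorithms, gives $\tram\leq\tseq\leq\omega-2$.

\subsection{Rectangular exponents}
A \emph{scheme} $\langle u,v,u\rangle$ is a bilinear algorithm for multiplying $u\times v$ by $v\times u$ matrices. Let $\omega(\kappa)=\omega(1,\kappa,1)$ be the exponent of the $n\times n^\kappa\times n$ product with unlimited memory. For $\kappa\geq1$ put
\[e(\kappa)=\omega(\kappa)-1-\kappa,\qquad\rho(\kappa)=\frac{\omega(\kappa)}{1+\kappa}.\]
We use the following known facts~\cite{LR,BCS}.
\begin{itemize}
\item The function $\omega(\cdot,\cdot,\cdot)$ is symmetric, homogeneous, continuous and convex, and is unchanged by field extension.
\item For $h\geq2$, the border rank of the $h\times m\times h$ product is at least $h^{\omega(\log_hm)}$.
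\item The function $e$ is nonincreasing, from $e(1)=\omega-2$ to the limit 0. Being convex, it is strictly decreasing wherever it is positive.
\end{itemize}
In characteristic zero, $\omega\leq9/4$~\cite{OpenAI}, and more generally~\cite{Uz,ABZ}
\begin{equation}\label{eq:quarter}
e(\kappa)\leq\frac1{4\kappa}.
\end{equation}
We use~\eqref{eq:quarter} only for numerical values. Since $e$ tends to 0, unlimited memory allows every $\tau>0$.

By definition of $\omega(\kappa)$, for every $\varepsilon>0$ there is a scheme $\langle u,v,u\rangle$ with $R$ products such that
\begin{equation}\label{eq:scheme}
2\leq u\leq v\leq u^\kappa,\qquad uv<R\leq(uv)^{\rho(\kappa)+\varepsilon}.
\end{equation}
Indeed, take $u$ large and $v=\lfloor u^\kappa\rfloor$, and add a zero product if needed. Applied depth first for $\ell$ levels, this scheme takes $\GO{R^\ell}$ operations and $\GO{(uv)^\ell}$ cells.

\subsection{The algorithm}
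We combine two schemes. The \emph{inner} one is $\ell$ levels of~\eqref{eq:scheme}, on blocks of dimensions $b=u^\ell$ and $b'=v^\ell$ with $bb'\leq n^2$. It runs in memory. The \emph{outer} one is a scheme $\langle t,K,t\rangle$ with $Q$ products, in which each input entry occurs in at most $p$ products. Its operands are rebuilt from the inputs each time, as in~\cite{Huang,BHKK}. We require $tb=\Theta(n)$ and $Kb'\leq k$.

\begin{algorithm}[htb]
\caption{Two-level rectangular product}\label{alg:two}
\begin{algorithmic}[1]
\Require read-only $A$ and $B$, of sizes $tb\times k$ and $k\times tb$
\Ensure $C=A\times B$
\State $C\gets0$
\For{each strip of $Kb'$ consecutive inner indices, the last one padded}
\For{each of the $Q$ products of the outer scheme}
\State form its operands in $X$ and $Y$ from the blocks of the strip
\State $Z\gets X\times Y$ \Comment{with the inner scheme}
\State add the required multiple of $Z$ to each block of $C$
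\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

One strip costs $\GO{p\,tKbb'+QR^\ell+Qt^2b^2}$, and $\GO1$ runs cover an $n\times n$ result. As $b\leq b'$, the whole product takes $\GO{n^2}$ cells and $\GO{nkH}$ operations, where
\begin{equation}\label{eq:H}
H=p+\frac{Q}{tK}\left(t^2+\Bigl(\frac R{uv}\Bigr)^{\ell}\right).
\end{equation}
On a tape, line 4 is one sweep of the strip and back, so there are $\GO{Qk}$ moves. We remove the extra memory with the idea of~\cite[section 7.1]{BDPW}.

\begin{lem}\label{lem:inplace}
Let $\tau>0$ and $\gamma\geq1$. Suppose that for all $n$ and all $k\geq n^c$ the product can be computed in $\gamma n^2$ cells at cost $\GO{kn^{1+\tau}}$. Then it can be computed in place at cost $\GO{kn^{1+\tau}}$, with the same kind of access.
\end{lem}
\begin{proof}
Suppose that the lower right $s\times s$ corner of $C$ remains to be computed; initially $s=n$. Reserve its own lower right corner, of side $\lfloor s/2\rfloor$, as workspace. Cover the rest by $\GO1$ squares of side $\lfloor\lfloor s/2\rfloor/\sqrt\gamma\rfloor$. Compute each square in the workspace and copy out the entries needed. This takes $\GO{ks^{1+\tau}}$ instructions and, on a tape, $\GO{ks^\tau}$ moves.

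Continue with the reserved corner. When $s$ falls below a suitable constant, finish with dot products. Both counts form geometric sums.
\end{proof}

\subsection{Sequential access}
Let $\kappa_0\geq1$ be the unique solution of $\kappa^2=1+2e(\kappa)$.

\begin{thm}\label{thm:seq}
Let $1\leq\kappa\leq\kappa_0$ and $\varepsilon>0$. For all $k\geq n^\kappa$ the product can be computed in place, with sequential access, at cost $\GO{kn^{1+e(\kappa)+\varepsilon}}$. For $k=\lceil n^\kappa\rceil$ this attains the optimal exponent $\omega(\kappa)$ of unlimited memory.
\end{thm}
\begin{proof}
Write $e=e(\kappa)$ and $\rho=\rho(\kappa)$, and take a scheme~\eqref{eq:scheme}. Let $d=\lfloor\log_un\rfloor$ and $\ell=\min(d,\lfloor\log_{uv}n^2\rfloor)$. Use $d-\ell$ levels of the same scheme as outer scheme. Then $t\leq K$, $Kb'=v^d\leq k$, and we may take $p=Q=R^{d-\ell}$.

We have $(uv)^d\leq n^{1+\kappa}$ and $(uv)^{d-\ell}=\GO{n^{\kappa-1}}$. So~\eqref{eq:H} gives
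\[
Q\leq H\leq2R^{d-\ell}+\Bigl(\frac R{uv}\Bigr)^d
=\GO{n^{(\kappa-1)(\rho+\varepsilon)}+n^{e+(1+\kappa)\varepsilon}}.
\]
The inequality $(\kappa-1)\rho\leq e$ is equivalent to $\kappa^2\leq1+2e$, which holds since $\kappa\leq\kappa_0$. Rescale $\varepsilon$ and apply lemma~\ref{lem:inplace}.
\end{proof}

\subsection{Random access}
With random access, the cost of line 4 depends on $p$ rather than on $Q$. We therefore want a sparse outer scheme with few products per input entry, however long its strips are. We build one by Pan's aggregation technique~\cite{Pan}. The layout of the indices is of the kind used in~\cite{CKSU}, and the cross terms are those called linearly reducible in~\cite{SB}. What matters here is the bound on the number of occurrences.

\begin{lem}\label{lem:agg}
Let $q\geq2$ and $K_0=q^{2q-1}$. Over any field there is a scheme $\langle q,K_0,q\rangle$ with $4qK_0$ products, in which each input entry occurs in at most $(q+1)^2$ products.
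\end{lem}
\begin{proof}
Write $[q]=\{1,\dots,q\}$. For $x\in[q]^q$, let $x_{-s}$ be $x$ without its coordinate $s$. Label the $K_0$ inner indices by the triples $(s,x_{-s},y_{-s})$. On the grid of points $(x,y)\in[q]^q\times[q]^q$ define
\[
a_s(x,y)=A\bigl[x_s,(s,x_{-s},y_{-s})\bigr],\qquad
b_s(x,y)=B\bigl[(s,x_{-s},y_{-s}),y_s\bigr].
\]
Note that $a_s$ does not depend on $y_s$, and $b_s$ does not depend on $x_s$. We have
\begin{equation}\label{eq:sum}
(AB)[i,j]=\sum_{r\in[q]}\ \sum_{(x,y):\,x_r=i,\ y_r=j}a_rb_r.
\end{equation}
With $\bar a=\sum_sa_s$ and $\bar b=\sum_sb_s$, substitute in~\eqref{eq:sum} the identity
\[
a_rb_r=\bar a\bar b-\sum_{s\neq r}\bar a\,b_s-\sum_{s\neq r}a_s\bar b+\sum_{s,s'\neq r}a_sb_{s'}.
\]
Let $\xi_s$ and $\eta_s$ denote summation over $x_s$ and over $y_s$. For $s\neq r$ these two coordinates range freely in the inner sum of~\eqref{eq:sum}, so we may sum over them first:
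\[
\xi_s(\bar a\,b_s)=(\xi_s\bar a)\,b_s,\quad
\eta_s(a_s\bar b)=a_s\,(\eta_s\bar b),\quad
\xi_{s'}\eta_s(a_sb_{s'})=(\xi_{s'}a_s)(\eta_sb_{s'}).
\]
Each entry of $AB$ is thus an integer combination of values of
\[\bar a\,\bar b,\qquad(\xi_s\bar a)\,b_s,\qquad a_s\,(\eta_s\bar b),\qquad(\xi_{s'}a_s)(\eta_sb_{s'}).\]
These four families contain $q^{2q}$, $q\cdot q^{2q-1}$, $q\cdot q^{2q-1}$ and $q^2\cdot q^{2q-2}$ products, that is, $4qK_0$ in all.

An entry of $A$ is the value of a single $a_s$, at the $q$ points of one line in direction $y_s$. It occurs in $q$, $q^2$, $1$ and $q$ products of the four families respectively. The count for $B$ is symmetric.
\end{proof}

\begin{thm}\label{thm:ram}
Over any field, and for every $0\leq\theta<1$,
\[
\tram\leq\max\left\{2\theta,\ (1-\theta)\,e\!\left(\frac{1+\theta}{1-\theta}\right)\right\}.
\]
In particular $\tram\leq2(\omega-2)/\omega$. In characteristic zero there is a constant $c$ such that the product can be computed in place in $\GO{kn^{1.188}}$ operations for all $k\geq n^c$.
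\end{thm}
\begin{proof}
Fix $\varepsilon>0$ and take $q\geq2$ with $\log_q4\leq\varepsilon$. The outer scheme is $d=\lfloor\theta\log_qn\rfloor$ levels of lemma~\ref{lem:agg}. Then
\[t=q^d=\Theta(n^\theta),\qquad Q=4^dtK,\qquad p\leq4^dt^2,\qquad4^d\leq n^\varepsilon.\]
For the inner scheme take $\kappa=(1+\theta)/(1-\theta)$ and $\ell=\lfloor(1-\theta)\log_un\rfloor$. Since $(1-\theta)(1+\kappa)=2$, we have $bb'\leq n^2$. Also $tb=\Theta(n)$ and $Kb'\leq n^{2q+2}$. Finally
\[
\Bigl(\frac R{uv}\Bigr)^\ell\leq(bb')^{\rho(\kappa)-1+\varepsilon}\leq n^{(1-\theta)e(\kappa)+2\varepsilon}.
\]
The main bound follows from~\eqref{eq:H} and lemma~\ref{lem:inplace}, with $c=2q+2$.

For the second claim, use $e\leq\omega-2$ and $\theta=(\omega-2)/\omega$. For the third, \eqref{eq:quarter} bounds the second term by $(1-\theta)^2/(4+4\theta)$, and at $\theta=0.0939$ both terms are less than $0.188$.
\end{proof}

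\subsection{A lower bound for sequential access}
The classical time-space tradeoffs~\cite{Abrahamson} concern write-only outputs and memories smaller than the result, so they do not apply here. We use instead a linear version of the crossing sequence argument~\cite{Hennie}, followed by a triangular degeneration of a standard kind~\cite[chapter 15]{BCS}.

\begin{lem}\label{lem:restrict}
Let $\F$ be infinite. Let $\mathcal X\subseteq\F^{n\times m}$ and $\mathcal Y\subseteq\F^{m\times n}$ be subspaces of codimension at most $nm/8$. The rank of the product restricted to $\mathcal X\times\mathcal Y$ is at least the border rank of the $\lceil n/2\rceil\times\lceil m/2\rceil\times\lceil n/2\rceil$ product.
\end{lem}
\begin{proof}
Let $\mathcal X_j$ be the space of the $j$-th columns of the matrices in $\mathcal X$ whose columns before $j$ vanish. Let $\mathcal Y_j$ be the space of the $j$-th rows of the matrices in $\mathcal Y$ whose rows after $j$ vanish. Since $\sum_j\dim\mathcal X_j=\dim\mathcal X$, at most $m/4$ indices have $\dim\mathcal X_j<n/2$. The same holds for $\mathcal Y$. Hence there is a set $G$ of $\lceil m/2\rceil$ indices at which both dimensions are at least $h=\lceil n/2\rceil$.

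Generic matrices $\Phi\in\F^{h\times n}$ and $\Psi\in\F^{n\times h}$ map each of these spaces onto $\F^h$. Given a column $a_j$ and a row $b_j$ of length $h$ for each $j\in G$, we can thus choose $x_j\in\mathcal X$ and $y_j\in\mathcal Y$, linear in $a_j$ and in $b_j$ respectively, such that
\[\Phi x_jy_j\Psi=a_jb_j,\qquad x_jy_l=0\quad\text{for }j>l.\]
For an indeterminate $z$ it follows that
\[
\Phi\Bigl(\sum_{j\in G}z^{-j}x_j\Bigr)\Bigl(\sum_{l\in G}z^{l}y_l\Bigr)\Psi=\sum_{j\in G}a_jb_j+\GO z.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:tape}
Suppose that for some $c$, all $n$ and all $k\geq n^c$, the product has sequential programs with $\GO{n^2}$ cells and cost $\GO{kn^{1+\tau}}$, where $\tau\geq0$. Then $\tau\geq e(1+\tau)$.
\end{thm}
\begin{proof}
We may assume that $\F$ is algebraically closed. For some constant $\gamma$, the programs have at most $S=\gamma n^2$ cells, $nk\nu$ instructions and $k\nu$ moves, where $\nu=\gamma n^\tau$. Let $m=\lceil32\nu S/n\rceil=\Theta(n^{1+\tau})$ and take $k\geq\max(n^c,2m)$.

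The tape has at least $k/2$ intervals of $m$ positions. A move leaves at most one of them, and at any instruction the head lies in at most $m$ of them. By Markov's inequality, some interval $J$ is left at most $4\nu$ times and contains the head during at most $4mn\nu$ instructions.

Choose a point $(A_0,B_0)$ at which no divisor of the program vanishes. Substitute $A=A_0+x$ and $B=B_0+y$, where the indeterminate matrices $x$ and $y$ are supported on the inner indices in $J$. Each value becomes a power series, with a linear part $\lambda(x)+\mu(y)$ and a part that is bilinear in $(x,y)$. The bilinear part of the result is $xy$.

The bilinear part of the value of an instruction is a linear combination of those of its two operands, plus one new form. This form is bilinear in the two $\lambda$'s and the two $\mu$'s of the operands, so it has rank at most 2.

Let $\mathcal X$ be the common kernel of the forms $\lambda$ of all cells, at all the moments when the head leaves $J$. Define $\mathcal Y$ likewise from the forms $\mu$. Both codimensions are at most $4\nu S\leq nm/8$. While the head is outside $J$ it reads only constants, so all linear parts then vanish on $\mathcal X\times\mathcal Y$, and so do the new forms. The product restricted to $\mathcal X\times\mathcal Y$ therefore has rank at most
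\[8mn\nu=\GO{n^{2+2\tau}}.\]
Apply lemma~\ref{lem:restrict} and let $n$ grow. We get $\omega(1+\tau)\leq2+2\tau$, which is the claim.
\end{proof}

Let $\tau_-$ be the unique solution of $\tau=e(1+\tau)$. Let $\tau_+=e(\kappa_0)$, which is the solution of $\tau=e(\sqrt{1+2\tau})$. These two numbers are close, whatever the true rectangular exponents are.

\begin{cor}\label{cor}
Over any field,
\[\tfrac34(\omega-2)\leq\tau_-\leq\tseq\leq\tau_+\leq\tau_-+\tfrac18\tau_+^2.\]
If $\omega>2$, then $\tram<\tseq<\omega-2$. In characteristic zero, $\tau_+<0.21$ and $\tau_+-\tau_-<0.006$.
\end{cor}
\begin{proof}
Theorems~\ref{thm:seq} and~\ref{thm:tape} give $\tau_-\leq\tseq\leq\tau_+$. Symmetry and convexity give $\omega(\kappa)\geq(2+\kappa)\omega/3$, with equality at $\kappa=1$. By convexity, all slopes of $e$ on $[1,\infty)$ are then at least $\omega/3-1\geq-1/3$. Hence $\tau_-\geq\omega-2-\tau_-/3$, which is the first inequality.

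If $\kappa_0\geq1+\tau_-$, then $\tau_+\leq\tau_-$. Otherwise, use $\kappa_0=\sqrt{1+2\tau_+}\geq1+\tau_+-\tau_+^2/2$ to get
\[
\tau_+-\tau_-\leq\tfrac13(1+\tau_--\kappa_0)\leq\tfrac13\left(\tau_--\tau_++\tfrac12\tau_+^2\right).
\]
This is the last inequality.

Suppose that $\omega>2$. Then $\kappa_0>1$, so $\tau_+<e(1)=\omega-2$. At $\theta=\tau_-/2>0$, the second term in theorem~\ref{thm:ram} is at most $(1-\theta)e(1+\tau_-)<\tau_-$. By continuity, a slightly smaller $\theta$ makes both terms less than $\tau_-$. Thus $\tram<\tseq$.

Finally, \eqref{eq:quarter} gives $\kappa_0^3-\kappa_0\leq1/2$. So $\kappa_0<1.1915$ and $\tau_+=(\kappa_0^2-1)/2<0.21$, whence $\tau_+^2/8<0.006$.
\end{proof}

\section{Conclusion}
Table~\ref{tab:resume} collects the results. At an unchanged number of operations, Strassen-Winograd's product needs one temporary per level with constant inputs, and none as soon as one input may be overwritten. By theorem~\ref{thm:lower}, separated schedules cannot do without that one temporary.

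For long read-only inputs, everything depends on whether $\omega=2$. If so, cutting into squares already takes nearly linear time. If not, reading the tape repeatedly gives a smaller exponent, random access gives a smaller one still, and no sequential program with $\GO{n^2}$ cells is nearly linear.

\begin{table}[htb]
\small\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|c|}
\hline
Operation & Inputs & Previous & New & Lower bound\\
\hline
\multicolumn{5}{|c|}{Extra memory of Strassen-Winograd schedules}\\
\hline
$A\times B$ & constant & $\frac23n^2$ \cite{Douglas} & $\frac13n^2$ & $\frac1{32}n^2$ (separated)\\
$A\times B$ & one overwritten & $\frac13n^2$ \cite{BDPW} & $0$ & $0$\\
$A\times B+C$ & one overwritten & $\frac23n^2$ \cite{BDPW} & $\frac7{12}n^2$ & --\\
$A\times B+C$ & both overwritten & $\frac23n^2$ \cite{BDPW} & $\frac13n^2$ & --\\
\hline
\multicolumn{5}{|c|}{Exponent $\tau$ of in-place rectangular products, characteristic zero}\\
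\hline
$A\times B$ & constant, tape & $0.25$ & $\tau_+<0.21$ & $\tau_->\tau_+-0.006$\\
$A\times B$ & constant, random access & $0.25$ & $0.188$ & --\\
\hline
\end{tabular}
\caption{Summary. The two previous accumulations also use $\Theta(n^2\log n)$ more operations than the new ones.}
\label{tab:resume}
\end{table}

Two gaps remain. We do not know the best constant between $\frac1{32}$ and $\frac13$. We also have no lower bound for random access, so it is open whether $\tram=0$ implies $\omega=2$.

\end{document}
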